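\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EI}{\mathrm{EI}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
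\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence rates of fully Bayesian expected improvement\\ under arbitrary hierarchical priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully Bayesian Expected Improvement (EI) averages the improvement over every unknown in the model, and is the benchmark that the hierarchical EI of \cite{chen} aims to reproduce. However, existing rate analyses rely on kriging formulas and do not apply to it. We prove a convergence rate for an arbitrary prior. Suppose a noiseless objective is drawn from the prior, has smoothness above two, and grows quadratically around finitely many minimizers. Then the optimality gap after $n$ evaluations is almost surely at most $T(cn)/n$, up to logarithmic factors and a doubly exponentially small term. Here $T(N)$ is the prior weight of the functions that a grid of $N$ cells cannot resolve. We show that this dependence on $T$ is sharp. We then determine the rate for the hierarchical Mat\'ern model with smoothness $\nu>2$ in dimension $d$, which is $\exp\{-\Theta(\min(n^{2\nu/d},n\log n))\}$. When $2\nu>d$, integrating out the process variance is therefore asymptotically slower than plugging in its estimate. Finally, for objectives with a fixed number of active variables, we show that $\cO(\log d)$ evaluations suffice for the low-dimensional bound to take effect.
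\end{abstract}

\noindent{\it Keywords:} Bayesian Nonparametrics, Bayesian Optimization, Convergence Rate, Effect Sparsity, Student-$t$ Process.

\section{Introduction}

Bayesian optimization (BO) is a standard tool for tuning systems that can only be assessed through expensive computations, with uses ranging from engineering design \citep{jones} to machine learning \citep{snoek}. The task is to find
\begin{equation}
\bx^*\in\argmin_{\bx\in\Omega}f(\bx)
\end{equation}
from few evaluations of $f$. We take $\Omega=[0,1]^d$, and we assume that evaluations carry no noise. A BO method places a prior on $f$, and selects each new point by maximizing an acquisition function computed from the posterior. The best known acquisition function is the Expected Improvement (EI) of \cite{mockus} and \cite{jones}.

A Gaussian process (GP) with known parameters is seldom a credible prior, so much of BO practice uses hierarchical models. These place priors on the process variance \citep{benassi,shah}, on the length-scales \citep{snoek}, or on the relevance of each variable \citep{eriksson}, or they replace the GP by a neural network \citep{springenberg}. \cite{chen} regard the resulting \textit{fully Bayesian} procedure as the gold standard, and design a closed-form hierarchical EI (HEI) to imitate it. Their premise is that parameter uncertainty gives heavier tails, and that heavier tails give more exploration.

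Their work leaves three questions open. First, how fast does the gold standard itself converge, and how do the tails of the prior enter the rate? Their guarantees require a prior that changes with the sample size, and their result for a fixed prior is a counterexample to convergence. Second, why should hierarchical EI beat a space-filling design? As they point out, worst-case rates cannot tell the two apart. Third, can a hierarchical method work when the dimension $d$ exceeds the number of evaluations $n$?

We address these questions in the Bayesian setting, where $f$ is drawn from the prior. The main result holds for an \textit{arbitrary} prior. If the realized objective is smooth and has nondegenerate minima, then almost surely, up to logarithmic factors,
\begin{equation}\label{eq:informal}
\text{optimality gap after $n$ evaluations}\ \lesssim\ \frac{T(cn)}{n}+\exp(-e^{cn}),
\end{equation}
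where $T(N)$ is the prior weight of the functions that are too irregular to be resolved on $N$ cells. No Gaussian structure, likelihood or prior mass condition is used, and the first term cannot be improved. For the hierarchical GP behind HEI we obtain matching upper and lower bounds, with a change of regime at $2\nu=d$. For sparse objectives we show that \eqref{eq:informal} holds, with the tail of the low-dimensional prior, once $n$ exceeds a multiple of $\log d$.

Several of our tools have precedents. Splitting a prior into a manageable class and a small remainder is the sieve device of \cite{ggv}, and our sieve bound for GPs follows \cite{vvz}. The sequences that we count are a noiseless form of those defining the eluder dimension of \cite{russo}, and are related to the sequential separation radii of \cite{vp}. Counting them within near-optimal sets is familiar from bandit theory \citep{munos,wang}. The new steps are two comparisons that control EI under any posterior, and a count that is free of logarithmic losses.

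Section~\ref{sec:back} sets up the problem and reviews known guarantees. Section~\ref{sec:gen} develops the two properties of EI on which everything rests. Section~\ref{sec:conv} gives the general rate and its sharpness. Sections~\ref{sec:hgp} and~\ref{sec:high} treat hierarchical GPs and high-dimensional problems, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Background and Motivation}\label{sec:back}

We begin with the model that motivates this work, and then define EI for a general prior.

\subsection{Hierarchical Gaussian Process Modeling}

The hierarchical universal kriging model \citep{handcock,chen} is
\begin{equation}\label{eq:model}
f(\bx)=\bp^\top(\bx)\bbeta+\sigma Z(\bx),\quad [Z\mid\bth]\sim\mathrm{GP}(0,K_{\bth}),\quad [\bbeta]\propto1,\quad [\sigma^2]\sim\mathrm{IG}(a,b).
\end{equation}
Here $\bp$ lists $q$ linearly independent polynomials, and $\bbeta$, $\sigma$ and $(\bth,Z)$ are independent. The correlation $K_{\bth}$ is Mat\'ern with smoothness $\nu$, so its spectral density is proportional to $(1+\sum_i\theta_i^2\xi_i^2)^{-\nu-d/2}$. The length-scales $\bth$ may have their own prior.

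Let $\cD_n=\{(\bx_i,f(\bx_i))\}_{i=1}^n$. Write $\hat f_{n,\bth}$ and $\sigma^2s^2_{n,\bth}$ for the universal kriging mean and variance, and $R^2_{n,\bth}$ for the generalized residual sum of squares. The maximum likelihood estimate of $\sigma^2$ is $\hat\sigma_n^2=R_{n,\bth}^2/n$. With $\upsilon_n=2a+n-q$ and $\tilde\sigma^2_{n,\bth}=(2b+R^2_{n,\bth})/\upsilon_n$, conjugacy gives \citep[Lemma~1]{chen}
\begin{equation}\label{eq:conj}
[\sigma^2\mid\bth,\cD_n]\sim\mathrm{IG}\Big(\frac{\upsilon_n}{2},\frac{\upsilon_n\tilde\sigma^2_{n,\bth}}{2}\Big),\qquad
[f(\bx)\mid\bth,\cD_n]\sim\hat f_{n,\bth}(\bx)+\tilde\sigma_{n,\bth}\,s_{n,\bth}(\bx)\,t_{\upsilon_n},
\end{equation}
where $t_{\upsilon}$ is a Student variable with $\upsilon$ degrees of freedom.

\subsection{Fully Bayesian Expected Improvement}

Now let $\Pi$ be any Borel probability measure on $C(\Omega)$, and let $f\sim\Pi$. The initial design has $n_0\ge1$ points and is independent of $f$. Let $\Pi_n$ be the posterior given $\cD_n$, with conditional expectation $\EE_n$ and conditional probability $\PP_n$. It is concentrated on functions that interpolate the data. With $y_n^*=\min_{i\le n}f(\bx_i)$, fully Bayesian EI is the rule
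\begin{equation}\label{eq:ei}
\EI_n(\bx)=\int(y_n^*-g(\bx))_+\,\Pi_n(dg),\qquad \bx_{n+1}\in\argmax_{\bx\in\Omega}\EI_n(\bx),\qquad n\ge n_0.
\end{equation}
Ties are broken by any measurable function of the data. For model \eqref{eq:model} with known $\bth$, this is exactly the HEI criterion with fixed $(a,b)$. Writing $\osc g=\max g-\min g$, we make one standing assumption.

\begin{assumption}\label{ass:int}
$\EE_{n_0}[\osc f]<\infty$ almost surely.
\end{assumption}

\noindent It makes $\EI_n$ finite and continuous, so that the maximum exists. With $f^*=\min f$, we write
\[
r_n=y_n^*-f^*,\qquad A_n=\max_{\bx\in\Omega}\EI_n(\bx),\qquad A_n^*=\min_{n_0\le k\le n}A_k
\]
for the optimality gap, the largest EI, and its running minimum. Distances in $\RR^d$ use the maximum norm $|\cdot|$, and all cubes are closed and parallel to the axes.

\subsection{Existing guarantees and limitations}

For a fixed GP prior, EI is consistent on almost every sample path \citep{vb,bbg}. For objectives in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern kernel, \cite{bull} proved the rate $n^{-\min(\nu,1)/d}$ up to logarithms, and \cite{vp} improved it to the minimax rate $n^{-\nu/d}$. \cite{chen} extend Bull's rate to HEI when $b$ grows in proportion to $n$. Exponential-type rates on GP sample paths have been established for other algorithms, which are built on confidence bounds \citep{freitas,kawaguchi}. For noisy data, \cite{wang} studies upper confidence bounds with estimated Mat\'ern parameters.

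The rate proofs for EI compare the acquisition function with a kriging variance through a closed formula. A general posterior has no such formula. It may be multimodal, and it may attach a tiny probability to a very large improvement. We know of no earlier rate theorem for \eqref{eq:ei} at this level of generality.

\section{Expected Improvement under a General Prior}\label{sec:gen}

We first need a measure of how hard a function is to resolve. Fix $\alpha\in(2,3)$ and an integer $m\ge3$. Let $\cP$ be the space of polynomials of degree less than $m$. For a cube $Q\subset\Omega$ of side $h_Q$, put $\err(g,Q)=\min_{v\in\cP}\sup_Q|g-v|$. Let $\omega(t)=\max(t^\alpha,t^m)$.

\begin{definition}
For $N\ge1$, let $\cS_N$ be the set of $g\in C(\Omega)$ such that $\osc g\le N^{m/d}$ and
\[
\err(g,Q)\le\omega(N^{1/d}h_Q)\quad\text{for every cube }Q\subset\Omega.
\]
The prior and posterior \emph{resolution tails} are
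\[
T(N)=\EE\big[\osc f\cdot\mathbf 1\{f\notin\cS_N\}\big],\qquad T_n(N)=\EE_n\big[\osc f\cdot\mathbf 1\{f\notin\cS_N\}\big].
\]
\end{definition}

\noindent In words, a function in $\cS_N$ is within one unit of a polynomial on each cell of an $N$-cell grid, and is smooth at finer scales. The sets $\cS_N$ are closed, convex, symmetric and increasing in $N$. They satisfy
\begin{equation}\label{eq:facts}
\lambda\cS_N\subset\cS_{\lambda^{d/2}N}\ \ (\lambda\ge1),\qquad
\big\{g:\|g\|_{C^\gamma}\le c_0N^{\gamma/d}\big\}\subset\cS_N\ \ (\alpha\le\gamma\le m),
\end{equation}
where $C^\gamma$ is the H\"older space and $c_0=c_0(d,\gamma)>0$. The first inclusion is immediate, and shows that the unit of measurement is unimportant. The second follows from Taylor's theorem and $t^\gamma\le\omega(t)$.

Our rates concern objectives of the following kind.

\begin{definition}
A function $f\in C^\alpha(\Omega)$ is \emph{regular} if its set $X^*$ of global minimizers is finite and, for some $\kappa>0$, we have $f(\bx)-f^*\ge\kappa\dist(\bx,X^*)^2$ on $\Omega$.
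\end{definition}

\noindent Minimizers may lie on the boundary, and there may be any number of local minima. An uncertain linear trend makes the growth condition automatic, by a standard tilting argument.

\begin{lemma}\label{lem:generic}
Suppose $f(\bx)=Z(\bx)+\bbeta^\top\bx$, where $Z$ is any random function in $C^\alpha(\Omega)$ and $\bbeta$ has a conditional density given $Z$. Then $f$ is almost surely regular, with a unique minimizer.
\end{lemma}

We now give two properties of EI that need no formula for the posterior. The first is that a small acquisition value certifies a small gap.

\begin{lemma}\label{lem:cert}
Suppose Assumption~\ref{ass:int} holds, and let the points be chosen by any measurable sequential rule. There is a random variable $W\ge0$ with $\EE W\le2$ such that, whenever $f$ is regular,
\[
A_n^*\le u\le\tfrac12\quad\Longrightarrow\quad r_n\le C_f(1+W)\,u\log^4(1/u).
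\]
The constant $C_f$ depends only on $d$, $\kappa$ and $\|f\|_{C^\alpha}$.
\end{lemma}

\noindent The proof, in Appendix~\ref{app:cert}, compares EI with one step of a random search around the best point, at a random dyadic scale. Such searches are used in derivative-free optimization \citep{golovin}. Here the search is only a device of the proof and is never run.

The second property is that the acquisition value cannot stay large for long, unless unresolved functions are responsible. Their contribution to the EI of the selected point is
\begin{equation}\label{eq:delta}
\Delta_k(N)=\int_{\cS_N^c}(y_k^*-g(\bx_{k+1}))_+\,\Pi_k(dg).
\end{equation}
The next statement is deterministic. Put $\zeta=(\alpha/2)^{1/3}>1$.

\begin{proposition}\label{prop:count}
Let $f\in\cS_N$ be regular. For $k\ge n_0$, let $\Pi_k$ be any probability measure on the continuous functions that agree with $f$ at $\bx_1,\dots,\bx_k$, and let $\bx_{k+1}$ follow \eqref{eq:ei}, with $A_k<\infty$. Suppose $r_k\le B(A_k^*)^{1/\zeta}$ for all $k\ge n_0$. Then, for every $\epsilon>0$, the number of steps $k$ with
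\begin{equation}\label{eq:clean}
A_k^*>\epsilon\qquad\text{and}\qquad\Delta_k(N)<\Pi_k(\cS_N)\,\epsilon/8
\end{equation}
is at most $C\{N+\log\log(e+1/\epsilon)\}$. The constant $C$ depends only on $d,\alpha,m,\kappa,B$ and $|X^*|$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:count}. The two terms separate exploration from exploitation. About $N$ steps rule out a better basin among the functions in $\cS_N$. About $\log\log(1/\epsilon)$ steps refine the minimum, as in a superlinearly convergent local method. The key observation is that a point chosen at step $l$ was available, and was passed over, at every earlier step $k$. A large EI at step $l$ therefore shows that one of the two chosen points had an uncertain value at step $k$.

\section{Convergence Analysis}\label{sec:conv}

Combining these two properties gives the main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be any prior satisfying Assumption~\ref{ass:int}, and let the points follow \eqref{eq:ei}. With probability one, if $f$ is regular, there is a $c>0$ for which the following hold.
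\begin{enumerate}
\item[(a)] If $\EE[\osc f]<\infty$, then
\[
r_n=\cO\big(\epsilon_n\log^7(1/\epsilon_n)\big),\qquad\text{where}\quad\epsilon_n=\frac{T(cn)}{n}+\exp(-e^{cn}).
\]
\item[(b)] Along $n=2^i$, the same bound holds for $r_{2n}$ with the posterior tail $T_n(cn)$ in place of $T(cn)$. This does not require $\EE[\osc f]<\infty$.
\end{enumerate}
The constant $c$ and the implied constants may depend on the realization.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. Only the realized objective has to be regular, and the prior may also charge rough or degenerate functions. Part (b) is useful when the data rule out extreme hyperparameters that the prior allows.

Every prior with $\EE[\osc f]<\infty$ thus gives a gap of order $n^{-1}$ up to logarithms, in every dimension. Lighter tails give more.

\begin{corollary}\label{cor:tails}
Let $\gamma>2$, and suppose $f$ is almost surely regular. Then, almost surely:
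\begin{enumerate}
\item[(i)] if $\EE\|f\|_{C^\gamma}^k<\infty$ for some $k\ge1$, then $r_n=\cO(n^{-1-(k-1)\gamma/d}\log^7n)$;
\item[(ii)] if $\Pi(\|f\|_{C^\gamma}>t)\le C_1\exp(-c_1t^k)$ for all $t>0$, with $c_1,k>0$, then $r_n=\cO(\exp(-cn^{k\gamma/d}))$;
\item[(iii)] if $\|f\|_{C^\gamma}$ is bounded by a constant, then $r_n=\cO(\exp(-e^{cn}))$.
\end{enumerate}
\end{corollary}

\noindent Case (ii) covers models with intractable posteriors. One example is a deep GP \citep{damianou} with finitely many $C^3$ layers, joined by logistic maps into the unit cube. Its $C^3$ norm is bounded by a polynomial in the norms of the layers, which have Gaussian tails. Another is a finite $\tanh$ network with Gaussian or Laplace weights. In both examples, adding an independent Gaussian linear trend gives regularity by Lemma~\ref{lem:generic}, and EI then converges faster than every power of $n$.

This also separates EI from space-filling designs. If a unique minimizer has a bounded density, any fixed design of $n$ points misses it by a multiple of $n^{-1/d}$ with probability at least one half. Quadratic growth then forces a gap of order at least $n^{-2/d}$.

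The tail term in Theorem~\ref{thm:main} is necessary, including the factor $1/n$.

\begin{theorem}\label{thm:sharp}
Let $H:[1,\infty)\to(0,\infty)$ be non-increasing, with $\sup_NH(2N)/H(N)<1$. There is a prior on $C^\infty$ functions, with $T(N)=\cO(H(N/C))$ for some constant $C$, that has the following property. For any initial design and tie-breaking rule, with probability at least $1/2$, the objective is regular and fully Bayesian EI satisfies
\[
\limsup_{n\to\infty}\ \frac{r_n}{H(2^dn)/n}>0.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:sharp}. For instance, $1+k$ is the best exponent that can be guaranteed over priors with $T(N)=\cO(N^{-k})$. The two theorems make precise the idea that heavy tails promote exploration, and they show its price. In the example, EI postpones refining its best point for as long as an unseen basin offers a larger expected gain.

\section{Hierarchical Gaussian Process Optimization}\label{sec:hgp}

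We return to model \eqref{eq:model}, for which the rate can be found exactly. Let
\[
\Lambda_n=\min\{n^{2\nu/d},\ n\log n\}.
\]

\begin{theorem}\label{thm:hgp}
Assume model \eqref{eq:model} with $\nu>2$, fixed $a,b>0$, and any prior for $\bth$ on a compact subset of $(0,\infty)^d$. Fix an initial design of $n_0\ge q+2$ distinct points whose trend model matrix has rank $q$. For every $\bbeta$, with probability one, there are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Fully Bayesian EI satisfies $r_n\le\exp(-c\Lambda_n)$. Unless the minimizer is a vertex of $\Omega$, it also satisfies $r_n\ge\exp(-C\Lambda_n)$.
\item[(b)] If $\bth$ is known, Gaussian EI with the plug-in estimate $\hat\sigma_n^2$ satisfies $r_n\le\exp(-cn^{2\nu/d})$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:hgp}. Vertices are excluded from the lower bound because they can be hit exactly.

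Part (a) shows that HEI needs no data-size-dependent prior on objectives from its own model. This is compatible with the counterexample in Proposition~3 of \cite{chen}, which lies in the RKHS, a set of prior probability zero.

Parts (a) and (b) together show that the hierarchical and plug-in procedures are not asymptotically interchangeable. If $2\nu>d$, which for the Mat\'ern-$5/2$ kernel means $d\le4$, the number of correct digits grows like $n\log n$ for HEI and at least like $n^{2\nu/d}$ for plug-in EI. The explanation is that the posterior keeps mass $\exp\{-\Theta(n\log n)\}$ on variances so large that a basin could still be hidden between design points. Once $2\nu>d$, this is more likely than a hidden basin under the true variance. The comparison is asymptotic, and does not contradict the small-sample gains reported for HEI.

\section{High-Dimensional Optimization}\label{sec:high}

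We now let $d$ exceed $n$. Suppose $f(\bx)=g(\bx_S)$, where $S$ is an unknown set of $d_0$ active variables. The pair $(S,g)$ may have any joint prior. Let $\Pi^0$ be the marginal law of $g$ on $C([0,1]^{d_0})$, and let $T^0$ be its resolution tail in dimension $d_0$.

\begin{theorem}\label{thm:high}
Suppose $g$ is almost surely regular and $\EE[\osc g]<\infty$. Evaluate $f$ at $n$ independent uniform points of $[0,1]^d$, and then take $n$ steps of fully Bayesian EI. For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\Pi^0$, $\alpha$, $m$ and $\delta$, such that for all $d\ge d_0$ and all $n\ge C\log(2d)$, with probability at least $1-\delta$,
\[
r_{2n}\le C\epsilon_n\log^4(1/\epsilon_n),\qquad\text{where}\quad\epsilon_n=\frac{T^0(cn)}{n}+\exp(-e^{cn}).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:high}. The ambient dimension may be exponentially large in $n$, and it does not appear in the bound. No variable selection step is added to the algorithm. The random initial design ensures that a wrong set of variables can explain the data only through an unresolved function, and such functions are already charged to the tail.

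\section{Conclusion}\label{sec:conc}

We have shown that the resolution tail of the prior controls the speed of fully Bayesian EI, whatever the form of the model, and that this control is sharp. The result gives rates for non-Gaussian surrogates, the exact order of the log-gap for the hierarchical GP behind HEI, and a guarantee for sparse problems with $d>n$.

The results have limits. They are statements under the prior, and not for every fixed objective. They assume exact evaluations, exact posteriors and exact maximization of EI, and they say nothing about computational cost. Theorem~\ref{thm:high} assumes that the number of active variables is known, and spends half of the budget on the initial design. It would be valuable to extend the theory to smoothness at most two, and to priors on general linear embeddings.

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line.

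\subsection{Proof of Lemma~\ref{lem:generic}}

Fix $Z$. The function $\psi(\bbeta)=\min_{\bx}\{Z(\bx)+\bbeta^\top\bx\}$ is finite and concave. By Alexandrov's theorem, it has a second-order expansion at almost every $\bbeta$. Fix such a $\bbeta$. Every minimizer of $f$ is a supergradient of $\psi$, so the minimizer is unique and equals $\bx^*=\nabla\psi(\bbeta)$. For all $\bx\in\Omega$ and all small $\bv$,
\[
f(\bx)+\bv^\top\bx\ge\psi(\bbeta+\bv)\ge f^*+\bv^\top\bx^*-C\|\bv\|_2^2.
\]
Take $\bv=-\lambda(\bx-\bx^*)$, with $\lambda>0$ small and independent of $\bx$. Then $f(\bx)-f^*\ge\frac{\lambda}{2}\|\bx-\bx^*\|_2^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Given $\bz\in\Omega$, generate a random point as follows. Draw an integer $l\ge0$ with probability $1/\{(l+1)(l+2)\}$, and put $h=2^{1-l}$. Add an independent uniform variable on $[-h,h]$ to each coordinate of $\bz$, and clip each coordinate to $[0,1]$. Let $\Gamma(\bz,\cdot)$ be the law of the result, and define
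\[
G(f,\bz)=\int(f(\bz)-f(\bx))_+\,\Gamma(\bz,d\bx).
\]

We first bound $G$ from below for regular $f$. Let $r=f(\bz)-f^*>0$, and let $\bx^*$ be a minimizer nearest to $\bz$. Then $|\bz-\bx^*|\le\rho:=\min(1,\sqrt{r/\kappa})$. The partial derivatives of $f$ at $\bx^*$ vanish in all coordinates with $x_i^*\in(0,1)$. Hence there is a $\bar\kappa\ge\kappa$ such that $f(\bx)-f^*\le\bar\kappa|\bx-\bx^*|^2$ whenever $\bx$ agrees with $\bx^*$ in the remaining coordinates.

Put $\eta=\rho\sqrt{\kappa/(2\bar\kappa)}$. Condition on the value of $l$ for which $2\rho\le h<4\rho$, and note that $l\le\log_2(1/\rho)$. A coordinate with $x_i^*\in\{0,1\}$ lands exactly on $x_i^*$ with probability at least $1/4$. Any other coordinate lands within $\eta$ of $x_i^*$ with probability at least $\eta/h\ge\sqrt{\kappa/(32\bar\kappa)}$. If all of these events occur, then $f(\bx)-f^*\le\bar\kappa\eta^2\le r/2$. Therefore
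\begin{equation}\label{eq:G}
G(f,\bz)\ge c_f\,r/\log^2(e+1/r).
\end{equation}

Let $\bx_k^*$ be the first best point among $\bx_1,\dots,\bx_k$. By Fubini's theorem,
\[
\EE_kG(f,\bx_k^*)=\int\EI_k(\bx)\,\Gamma(\bx_k^*,d\bx)\le A_k.
\]
For $j\ge1$, let $\tau_j$ be the first $k$ with $A_k\le2^{-j}$. Summing over the events $\{\tau_j=k\}$ gives $\EE[G(f,\bx^*_{\tau_j});\tau_j<\infty]\le2^{-j}$. Hence
\[
W=\sum_{j\ge1}j^{-2}2^j\,G(f,\bx^*_{\tau_j})\,\mathbf 1\{\tau_j<\infty\}
\]
has mean at most $2$. If $\tau_j<\infty$, then either $r_{\tau_j}\le2^{-j}$, or \eqref{eq:G} gives $r_{\tau_j}\le C_fWj^42^{-j}$. Now suppose $A_n^*\le u\le1/2$, and choose $j$ with $2^{-j-1}<u\le2^{-j}$. Then $\tau_j\le n$, so $r_n\le r_{\tau_j}$, and the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:count}}\label{app:count}

Call $(\bz_i,u_i)_{i=1}^L$ an \emph{$\eta$-chain} if the points $\bz_i$ and the continuous functions $u_i$ satisfy
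\[
|u_i(\bz_i)|\ge\eta,\qquad u_i(\bz_j)=0\quad\text{for }j<i.
\]
Every subsequence of a chain is a chain. We need two bounds on the length of a chain. Let $p=\dim\cP$.

\begin{lemma}\label{lem:one}
Consider an $\eta$-chain with all points in a cube $Q$. Suppose $\sup_Q|u_i|\le M$ and $\err(u_i,Q)\le\xi$ for all $i$, where $M\ge\eta$ and $0<\xi\le\eta/(4p)$. Then
\[
L\le\frac{p\log(2M/\xi)}{\log\{\eta/(2p\xi)\}}.
\]
\end{lemma}

\begin{proof}
Define the symmetric convex bodies
\[
V_i=\Big\{v\in\cP:\ \sup_Q|v|\le2M,\ \ |v(\bz_j)|\le\xi\text{ for }j<i\Big\}.
\]
A best approximation $v_i$ to $u_i$ belongs to $V_i$, and $|v_i(\bz_i)|\ge\eta/2$. Slice $V_i$ by the level sets of $v\mapsto v(\bz_i)$, normalizing areas so that they integrate to the volume. By the Brunn--Minkowski inequality, the central slice has the largest area, say $\mathsf a$. Thus $\vol V_{i+1}\le2\xi\mathsf a$. The body $V_i$ contains the two cones over the central slice with apexes $\pm v_i$, so $\vol V_i\ge\eta\mathsf a/p$. Hence $\vol V_{i+1}\le(2p\xi/\eta)\vol V_i$. Since $V_{L+1}\supset\frac{\xi}{2M}V_1$, we obtain $\{\xi/(2M)\}^p\le(2p\xi/\eta)^L$.
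\end{proof}

\begin{lemma}\label{lem:many}
Consider an $\eta$-chain with all points in a cube $Q_0$ of side $h$. Let $J\ge1$ be a power of two, $M\ge\eta$ and $\xi=\eta/(4p)$. Suppose that $\sup_{Q_0}|u_i|\le M$, and that $\err(u_i,Q)\le\xi K^m$ for every subcube $Q$ of side $Kh/J$ with $1\le K\le J$. Then, with $C=C(d,m)$,
\[
L\le C\big\{J^d+J^{d-1/m}\log(2M/\xi)\big\}.
\]
\end{lemma}

\begin{proof}
Divide $Q_0$ into $J^d$ equal cells, and assign each $\bz_i$ to one cell that contains it. For an occupied cell $Q$, let $M_Q$ be the largest value of $\sup_Q|u_i|$ over the indices assigned to $Q$. Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:cells}
L\le p\sum_Q\log_2(2M_Q/\xi).
\end{equation}
For a power of two $K\in[1,J]$, call an occupied cell \emph{$K$-heavy} if $M_Q>2\xi K^{m+1}$. We claim that at most $CJ^dK^{-1/m}$ cells are $K$-heavy.

Group the cells into cubic blocks of $K^d$ cells, and fix a block $Q'$ that contains a $K$-heavy cell. Let $i$ be the last index assigned to $Q'$ for which $\sup_{Q'}|u_i|>2\xi K^{m+1}$. Each $K$-heavy cell of $Q'$ has an assigned index $j\le i$. So all of these cells, except possibly one, contain a zero of $u_i$.

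Let $v$ be a best approximation to $u_i$ on $Q'$, and put $\|v\|=\sup_{Q'}|v|$. Then $\|v\|\ge\xi K^{m+1}$, and $|v|\le\xi K^m\le\|v\|/K$ at every zero of $u_i$ in $Q'$. By the equivalence of norms on $\cP$, the polynomial $v$ varies by at most $C\|v\|/K$ over a cell. Thus $|v|\le C\|v\|/K$ on the union $E$ of the cells of $Q'$ that contain a zero of $u_i$. The Remez inequality \citep{bg} states that a polynomial of degree at most $m$ satisfies
\[
\sup_{Q'}|v|\le(4d\vol Q'/\vol E)^m\sup_E|v|
\]
for every $E\subset Q'$ of positive volume. It follows that $\vol E\le CK^{-1/m}\vol Q'$. The block therefore has at most $1+CK^{d-1/m}$ heavy cells. Summing over the $(J/K)^d$ blocks proves the claim.

If a cell is not $J$-heavy, its term in \eqref{eq:cells} is at most $2+(m+1)\#\{K:\text{the cell is $K$-heavy}\}$. These terms sum to at most $CJ^d$, because $\sum_KK^{-1/m}$ converges over powers of two. Each of the at most $CJ^{d-1/m}$ remaining cells contributes at most $\log_2(2M/\xi)$.
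\end{proof}

We can now prove the proposition. Call a step \emph{counted} if it satisfies \eqref{eq:clean}.

\medskip\noindent\textit{Step 1: comparing two steps.} Define
\[
P_k(\bx)=\sup\big\{|g(\bx)-f(\bx)|:\ g\in\cS_N,\ g=f\text{ at }\bx_1,\dots,\bx_k\big\},
\]
which is non-increasing in $k$. Let $k$ be counted, so that $\pi_k=\Pi_k(\cS_N)>0$. Splitting the integral in \eqref{eq:ei} over $\cS_N$ and its complement gives, for every $\bx$,
\begin{equation}\label{eq:sandwich}
\pi_k\big(y_k^*-f(\bx)-P_k(\bx)\big)\le\EI_k(\bx)\le A_k\le\pi_k\Big\{\big(y_k^*-f(\bx_{k+1})+P_k(\bx_{k+1})\big)_++\frac{\epsilon}{8}\Big\}.
\end{equation}
Since $A_k>\epsilon$, the positive part is nonzero. Hence
\begin{equation}\label{eq:local}
f(\bx_{k+1})-f^*\le r_k+P_k(\bx_{k+1}).
\end{equation}
Divide \eqref{eq:sandwich} by $\pi_k$, and use $(y_k^*-f(\bx_{k+1}))_+=y_k^*-y_{k+1}^*$. This gives
\[
y_{k+1}^*-f(\bx)\le P_k(\bx)+P_k(\bx_{k+1})+\epsilon/8.
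\]
Let $l>k$ also be counted, and take $\bx=\bx_{l+1}$. Since $y_l^*\le y_{k+1}^*$ and $P_l\le P_k$, the last inequality of \eqref{eq:sandwich} at step $l$ yields
\[
A_l\le P_k(\bx_{k+1})+2P_k(\bx_{l+1})+\epsilon/4.
\]
Put $w_l=\max\{A_l^*,P_l(\bx_{l+1})\}$. Using $A_l\ge A_l^*>\epsilon$ and $P_l\le P_k$, we conclude that
\begin{equation}\label{eq:pair}
\max\{P_k(\bx_{k+1}),\,P_k(\bx_{l+1})\}\ge w_l/4.
\end{equation}

\medskip\noindent\textit{Step 2: forming chains.} Let $t_i=\exp(-\zeta^i)$ for $i\ge-1$. Place a counted step $k$ in group $0$ if $w_k>t_1$, and in group $i\ge1$ if $t_{i+1}<w_k\le t_i$. Since $w_k>\epsilon$, at most $C\{1+\log\log(e+1/\epsilon)\}$ groups are nonempty.

Fix a group $i$, and write $t=t_{i-1}$ and $\eta=t_{i+1}/4=t^{\zeta^2}/4$. For $i\ge1$, inequality \eqref{eq:local} and the hypothesis on $r_k$ give $f(\bx_{k+1})-f^*\le(B+1)t$. By quadratic growth, the points selected in this group lie in at most $|X^*|$ subcubes of $\Omega$ of side $h\le Ct^{1/2}$. For $i=0$ this holds with the cube $\Omega$ itself.

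Split the steps of the group into consecutive disjoint pairs $k<l$, leaving out at most one step. By \eqref{eq:pair}, each pair provides a point $\bz\in\{\bx_{k+1},\bx_{l+1}\}$ and a function $u=g-f$ with $g\in\cS_N$, such that $|u(\bz)|\ge\eta$ and $u$ vanishes at $\bx_1,\dots,\bx_k$. The points provided by earlier pairs are among $\bx_1,\dots,\bx_k$. We thus have an $\eta$-chain, and its functions satisfy
\[
\sup_\Omega|u|\le M:=2N^{m/d},\qquad\err(u,Q)\le2\omega(N^{1/d}h_Q).
\]
Let $L_i$ be the largest number of points of this chain in one of the covering cubes. Then group $i$ has at most $2|X^*|L_i+1$ steps.

\medskip\noindent\textit{Step 3: summing over groups.} Put $\chi=1/2-\zeta^2/\alpha>0$. Then
\begin{equation}\label{eq:ratio}
2(N^{1/d}h)^\alpha\le C(N^{1/d}t^\chi)^\alpha\,\eta.
\end{equation}
Let $t_*=c_*N^{-2/(d\chi)}$, where $c_*\in(0,1)$ is a small constant fixed below.

Suppose first that $t\ge t_*$. There are at most $C\log(2N)$ such groups. Let $J\ge1$ be the least power of two with $2(N^{1/d}h/J)^\alpha\le\eta/(4p)$. By \eqref{eq:ratio}, $J\le C(1+N^{1/d}t^\chi)$. Since $N^{1/d}h/J\le1$ and $\omega(Ks)\le K^m\omega(s)$ for $K\ge1$, Lemma~\ref{lem:many} applies. It gives
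\[
L_i\le C\big\{1+Nt^{d\chi}+N^{1-1/(md)}\log(2N)\big\}.
\]
As $\sum_it_{i-1}^{d\chi}<\infty$, these groups contain at most $CN$ steps in total.

Suppose next that $t<t_*$, so that $N^{1/d}t^{\chi/2}\le c_*^{\chi/2}$. For $c_*$ small enough, the right side of \eqref{eq:ratio} is at most $\xi:=t^\chi\eta/(4p)$, because $\alpha>2$. In particular $N^{1/d}h\le1$, and Lemma~\ref{lem:one} applies to a whole covering cube. Since $N\le t^{-d\chi/2}$, it gives
\[
L_i\le\frac{C\{1+\log(1/t)\}}{\log2+\chi\log(1/t)}\le C.
\]
Each of these groups has a bounded number of steps. The bound on the number of nonempty groups completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:tails}}\label{app:main}

We use two facts. First, for a Borel set $\cS$, stopping at the first $k$ with $\Pi_k(\cS)<\delta$ shows that
\begin{equation}\label{eq:stop}
\PP\Big(f\in\cS,\ \inf_k\Pi_k(\cS)<\delta\Big)\le\delta.
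\end{equation}
Second, $\Delta_k(N)=\EE_k[(y_k^*-y_{k+1}^*)\mathbf 1\{f\notin\cS_N\}]$. The improvements $y_k^*-y_{k+1}^*$ sum to at most $\osc f$, so
\begin{equation}\label{eq:tele}
\EE_n\sum_{k\ge n}\Delta_k(N)\le T_n(N),\qquad\EE\sum_{k\ge n}\Delta_k(N)\le T(N).
\end{equation}

We prove (b) first. By \eqref{eq:tele}, the conditional Markov inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:bc}
\sum_{k\ge2^i}\Delta_k(2^j)\le i^3\,T_{2^i}(2^j)\qquad\text{for all large $i$ and all }0\le j\le i.
\end{equation}
Also $\sup_n\EE_n[\osc f]<\infty$ almost surely, since this sequence is a nonnegative martingale given $\cD_{n_0}$.

Suppose $f$ is regular. By \eqref{eq:facts}, $f\in\cS_{N_0}$ for some integer $N_0$. By \eqref{eq:stop}, outside a null set, $\pi:=\inf_k\Pi_k(\cS_{N_0})>0$. Lemma~\ref{lem:cert} and the bound $r_k\le\osc f$ give a finite $B$ with $r_k\le B(A_k^*)^{1/\zeta}$ for all $k$. Let $C_1$ be the resulting constant in Proposition~\ref{prop:count}, and let $c<\min\{1,1/(6C_1)\}$ be a power of two. For large $n=2^i$, put
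\[
N=cn\ge N_0,\qquad\epsilon_n=\frac{T_n(N)}{n}+\exp(-e^N),\qquad\epsilon=\frac{16i^3}{\pi}\,\epsilon_n.
\]
By \eqref{eq:bc}, at most $n/2$ steps $k\ge n$ have $\Delta_k(N)\ge\pi\epsilon/8$. If $A_{2n}^*>\epsilon$, then at least $n/2$ of the steps $n\le k<2n$ satisfy \eqref{eq:clean}. Since $\log\log(e+1/\epsilon)\le2N$, Proposition~\ref{prop:count} would give $n/2\le3C_1N$, contrary to the choice of $c$. Hence $A_{2n}^*\le\epsilon$.

We have $\epsilon_n=\cO(1/n)$, so $i=\cO(\log(1/\epsilon_n))$ and $\epsilon\to0$. Lemma~\ref{lem:cert} now gives $r_{2n}=\cO(\epsilon_n\log^7(1/\epsilon_n))$, which is (b).

For (a), the second inequality in \eqref{eq:tele} gives \eqref{eq:bc} with $T$ in place of $T_{2^i}$, and the same argument applies. For a general $n$, use $r_n\le r_{2n'}$, where $n'$ is the power of two in $(n/4,n/2]$, and replace $c$ by $c/4$.

For the corollary, decrease $\alpha$ and increase $m$ if necessary, so that $\alpha\le\gamma\le m$. By \eqref{eq:facts},
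\[
T(N)\le2\,\EE\big[\|f\|_{C^\gamma};\ \|f\|_{C^\gamma}>c_0N^{\gamma/d}\big].
\]
In the three cases, this is $\cO(N^{-(k-1)\gamma/d})$, $\cO(\exp(-cN^{k\gamma/d}))$, and zero for large $N$. Apply (a). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textit{The prior.} Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$, and put
\[
\psi(x)=x-\frac14+\frac1{100}\sum_{l\ge0}U_l\frac{x^l}{l!},\qquad f_0(\bx)=\psi(x_1)^2+\sum_{i=2}^dx_i^2.
\]
On $[0,1]$ we have $\psi'\ge0.97$, and $\psi$ has one zero, which lies in $(0.2,0.3)$. So $f_0$ is regular, with minimum $0$. Moreover $f_0\le d$ on $\Omega$, and $f_0\ge1/25$ on $\Omega'=[1/2,1]^d$.

For each $j\ge0$, divide $\Omega'$ into $2^{jd}$ equal cubes, called the cubes of level $j$. Fix a $C^\infty$ function with values in $[0,1]$ that is supported in the interior of the unit cube and equals one at its center. Let $\varphi_Q$ be its rescaled copy on a cube $Q$. Choose weights $w_j\propto H(2^{jd})$ with sum $1/2$. Independently of $f_0$, set $f=f_0$ with probability $1/2$, and call this event $E_0$. For each cube $Q$ of level $j$, set $f=f_0-(d+1)\varphi_Q$ with probability $w_j2^{-jd}$, and call this event $E_Q$.

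On $E_0$ the norm $\|f\|_{C^m}$ is bounded. At level $j$ we have $\|f\|_{C^m}\le C2^{jm}$, so $f\in\cS_N$ once $N\ge C2^{jd}$. The weights decay at least geometrically, and $\osc f\le2d+1$. Hence $T(N)=\cO(H(N/C))$.

\medskip\noindent\textit{The acquisition value stays large.} Given $n$, choose $j$ with $n<2^{jd}\le2^dn$. Some cube $Q$ of level $j$ has no design point in its interior. The runs on $f_0$ and on $f_0-(d+1)\varphi_Q$ coincide until that interior is visited. So, as long as it is unvisited, the posterior odds of $E_Q$ against $E_0$ equal the prior odds $2w_j2^{-jd}$.

On $E_0$, we have $\inf_n\PP_n(E_0)>0$ almost surely, by the argument for \eqref{eq:stop}. We also have $y_n^*\ge0$, whereas $E_Q$ would give a value of at most $-1$ at the center of $Q$. Therefore, almost surely on $E_0$,
\begin{equation}\label{eq:needle}
A_n\ge\PP_n(E_Q)\ge c\,H(2^dn)/n\qquad\text{for all }n\ge n_0.
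\end{equation}

\medskip\noindent\textit{The minimizer is never hit.} On $E_0$, the run can be simulated by a sequential rule that queries $\psi$. Fix $n$, and condition on $(U_l)_{l\ge n}$. Suppose for a moment that $U_0,\dots,U_{n-1}$ were independent standard normal variables. Vandermonde matrices are nonsingular, so each of the first $n$ queries at a new abscissa would have a nondegenerate normal conditional law. Almost surely none would return zero. The uniform law is absolutely continuous with respect to the normal law, so the same conclusion holds for it. Thus $r_n>0$ for all $n$, almost surely on $E_0$.

\medskip\noindent\textit{Conclusion.} On $E_0$, Theorem~\ref{thm:main} gives $r_n\to0$. Since $r_n>0$ and $f_0\ge1/25$ on $\Omega'$, infinitely many points $\bx_{n+1}$ lie outside $\Omega'$. Every function in the prior is nonnegative there. At those steps, $A_n=\EI_n(\bx_{n+1})\le y_n^*=r_n$, and \eqref{eq:needle} completes the proof. \qed

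\subsection{Proof of Theorem~\ref{thm:hgp}}\label{app:hgp}

Choose $2<\alpha<\min(\nu,3)$ and $m>\nu$. We use the following standard facts about Mat\'ern processes. The RKHS of $K_{\bth}$ on $\RR^d$ is the Sobolev space $\cH=H^{\nu+d/2}(\RR^d)$. The spectral densities, and hence the covariances and RKHS norms, are comparable uniformly over the compact set of length-scales. The paths lie in $C^\alpha(\Omega)$, and $\EE[\|Z\|_{C^\alpha}^2\mid\bth]$ is uniformly bounded.

\medskip\noindent\textit{Step 1: reduction to a proper prior.} Polynomials on $\Omega$ are restrictions of functions in $\cH$. Thus $Z$ is the sum of a nondegenerate Gaussian linear function and an independent process, and $f$ is almost surely regular by Lemma~\ref{lem:generic}. By the Cameron--Martin theorem, the laws of $f$ for different $\bbeta$ are equivalent given $(\sigma,\bth)$. It therefore suffices to treat almost every $\bbeta$.

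Order the initial design so that interpolation by the trend at $\bx_1,\dots,\bx_q$ is uniquely solvable, and let $I$ be this interpolation operator. Then
\begin{equation}\label{eq:proper}
f=\mu+\sigma(Z-IZ),\qquad\mu=If.
\end{equation}
Under the flat prior, $\mu$ is flat and independent of $(\sigma,\bth,Z)$. It is determined by the first $q$ evaluations. We condition on $\mu$, and take \eqref{eq:proper} as the prior $\Pi$. This prior is proper and has the same posteriors as \eqref{eq:model}. For almost every $\mu$, it is concentrated on regular functions.

Since $\upsilon_{n_0}>2$, \eqref{eq:conj} gives $\EE_{n_0}\sigma^2<\infty$, and hence $\EE_{n_0}\|f\|^2_{C^\alpha}<\infty$. By martingale convergence,
\begin{equation}\label{eq:mom}
\sup_n\EE_n\|f\|_{C^\alpha}^2<\infty\quad\text{almost surely.}
\end{equation}
EI is zero at design points and positive elsewhere, so no point is repeated. Given the true $(\sigma,\bth)$, the standardized one-step prediction errors are independent standard normal variables, and $R^2_{n,\bth}/\sigma^2$ is the sum of the first $n-q$ of their squares. Thus $R^2_{n,\bth}/n\to\sigma^2$. By comparability of the covariances, almost surely
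\begin{equation}\label{eq:scale}
c\le\tilde\sigma_{n,\bth'}\le C\qquad\text{for all $n\ge n_0$ and all $\bth'$ in the support of the prior.}
\end{equation}
Constants in almost sure statements may depend on the realization.

\medskip\noindent\textit{Step 2: the resolution tail.} Let $\|u\|_{\cH}\le1$ and $h\le1$, and split the Fourier transform of $u$ at frequency $1/h$. By the Cauchy--Schwarz inequality, the high-frequency part is bounded by $Ch^\nu$, and the derivatives of order $m$ of the low-frequency part are bounded by $Ch^{\nu-m}$. Hence $\err(u-Iu,Q)\le Ch_Q^\nu$, and so $cN^{\nu/d}(u-Iu)\in\cS_N$.

Borell's inequality \citep{borell} states that, if $\PP(Z\in\mathcal B)\ge1/2$ and $\cH_1$ is the unit ball of the RKHS, then $\PP(Z\notin\mathcal B+z\cH_1)\le e^{-z^2/2}$ for $z\ge0$. Apply it given $\bth$, with $\mathcal B$ a fixed ball of $C^\alpha$ and $z=cN^{\nu/d}/\bar\sigma$. If $\sigma\le\bar\sigma\le cN^{\alpha/d}$ and $N$ is large, then $\mu$ and the two resulting parts of $\sigma(Z-IZ)$ all lie in $\frac13\cS_N$. By convexity,
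\begin{equation}\label{eq:borell}
\PP(f\notin\cS_N\mid\sigma,\bth)\le\exp(-cN^{2\nu/d}/\bar\sigma^2)\qquad\text{for }\sigma\le\bar\sigma\le cN^{\alpha/d}\text{ and large }N.
\end{equation}
A unit-scale Gamma variable with shape $s$ is below $x$ with probability at most $x^s/\Gamma(s+1)\le(ex/s)^s$. So \eqref{eq:conj} and \eqref{eq:scale} give $\PP_n(\sigma>\bar\sigma)\le(C/\bar\sigma)^{\upsilon_n}$.

Now let $N=c_1n$ with $c_1>0$ rational. Let $\bar\sigma$ be either a fixed integer or $n^\delta$ with $\delta\in(0,\alpha/d)$ rational. Apply Markov's inequality and the Borel--Cantelli lemma to $\PP_n(f\notin\cS_N,\sigma\le\bar\sigma)$, using \eqref{eq:borell}. Almost surely, for each of these countably many choices and all large $n$,
\[
\Pi_n(\cS_N^c)\le(C/\bar\sigma)^{\upsilon_n}+n^2\exp(-cN^{2\nu/d}/\bar\sigma^2).
\]
If $2\nu\le d$, take $\bar\sigma$ to be an integer above $eC$. If $2\nu>d$, take $\bar\sigma=n^\delta$ with $\delta<\nu/d-1/2$. In both cases the right side is at most $\exp(-c\Lambda_n)$ for large $n$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $T_n(c_1n)\le\exp(-c\Lambda_n)$ with a smaller $c$. Theorem~\ref{thm:main}(b) and the monotonicity of $r_n$ give the upper bound in (a).

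\medskip\noindent\textit{Step 3: the acquisition value stays large.} Let $\bx$ be at distance $\delta>0$ from the current design. Take $u=\delta^\nu\varphi((\cdot-\bx)/\delta)$, where $\varphi$ is smooth, is supported in $(-1,1)^d$, and has $\varphi(0)=\partial_j\varphi(0)=1$ for all $j$. Then $u$ vanishes on the design and $\|u\|_{\cH}\le C$.

For a linear functional $\ell$, the kriging error has the form $\sigma\{\ell Z-\sum_i\lambda_iZ(\bx_i)\}$. Its standard deviation is $\sigma$ times the dual RKHS norm of this functional, which is at least $c\sigma|\ell u|/\|u\|_{\cH}$. Therefore
\begin{equation}\label{eq:sd}
s_{n,\bth}(\bx)\ge c\delta^\nu,\qquad\mathrm{sd}\big(\partial_jf(\bx)\mid\sigma,\bth,\cD_n\big)\ge c\sigma\delta^{\nu-1}.
\end{equation}
Some point $\bar\bx$ has $\delta\ge cn^{-1/d}$. By \eqref{eq:mom} and Markov's inequality, at least half of the posterior mass of $\bth$ satisfies $\hat f_{n,\bth}(\bar\bx)-y_n^*\le\EE_n[\osc f\mid\bth]\le C$. For $z\ge0$, the quantity $\EE(t_{\upsilon_n}-z)_+$ is at least the Student density at $z+2$. Using \eqref{eq:conj}, \eqref{eq:scale} and \eqref{eq:sd}, we obtain
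\begin{equation}\label{eq:lowA}
A_n\ge\EI_n(\bar\bx)\ge cn^{-\nu/d}\big(1+Cn^{2\nu/d}/\upsilon_n\big)^{-(\upsilon_n+1)/2}\ge\exp(-C\Lambda_n).
\end{equation}

\medskip\noindent\textit{Step 4: the gap stays large.} Let $\delta_n$ be the distance from $\bx_{n+1}$ to the earlier points. For an interpolant $g$ and $i\le n$, we have $y_n^*-g(\bx_{n+1})\le g(\bx_i)-g(\bx_{n+1})$. So \eqref{eq:mom} gives $A_n\le C\delta_n$, and \eqref{eq:lowA} gives $\delta_n\ge\exp(-C\Lambda_n)$.

Given $(\sigma,\bth,\cD_n)$, the variable $\partial_jf(\bx_{n+1})$ is normal. By \eqref{eq:sd}, its absolute value is below $\delta_n^{\nu-1}/n^2$ with conditional probability at most $C/(\sigma n^2)$. By the Borel--Cantelli lemma, $|\partial_jf(\bx_{n+1})|\ge\exp(-C\Lambda_n)$ for all $j$ and all large $n$. Almost surely, these derivatives are also nonzero at each of the finitely many earlier points. For initial points, this follows from the argument for \eqref{eq:sd} with $\varphi(0)=0$.

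If $\bx^*$ is not a vertex, then $\partial_jf(\bx^*)=0$ for some $j$. Regularity then gives
\[
f(\bx)-f^*\ge\kappa|\bx-\bx^*|^2\ge c|\partial_jf(\bx)|^2.
\]
Taking the minimum over $\bx_1,\dots,\bx_n$ proves the lower bound in (a).

\medskip\noindent\textit{Step 5: plug-in EI.} Condition on $(\sigma,\bth)$. Let $\Pi_k^\circ$ be the Gaussian posterior, with mean $\hat f_k$ and acquisition function $\EI_k^\circ$. The bound \eqref{eq:mom} holds for these posteriors too, so $\sup_k\|\hat f_k\|_{C^\alpha}<\infty$. The plug-in rule is \eqref{eq:ei} with $\Pi_k$ equal to the law of
\[
\hat f_k+\rho_k(g-\hat f_k),\qquad g\sim\Pi_k^\circ,\qquad\rho_k=\hat\sigma_k/\sigma.
\]
As in Step 1, $\rho_k>0$ and $\rho_k\to1$. We check the hypotheses of Proposition~\ref{prop:count} for these measures.

With $v=\sigma s_{k,\bth}(\bx)$ and $z=(y_k^*-\hat f_k(\bx))/v$, we have $\EI_k^\circ(\bx)=v\Psi(z)$ and $\EI_k(\bx)=\rho_kv\Psi(z/\rho_k)$. Here $\Psi(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. It is of order $1+z$ for $z\ge0$, and of order $e^{-z^2/2}/(1+z^2)$ for $z\le0$. Both $v$ and $\EI_k^\circ$ are bounded, and $\rho_k\to1$. Hence $\EI_k\ge c(\EI_k^\circ)^{\sqrt\zeta}$ on $\Omega$ for all large $k$. Since $A_k>0$ for every $k$, it follows that $\max\EI_k^\circ\le CA_k^{1/\sqrt\zeta}$ for all $k$. Lemma~\ref{lem:cert}, applied to the posteriors $\Pi_k^\circ$, now gives $r_k\le B(A_k^*)^{1/\zeta}$ for some finite $B$.

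For large $k$ and $N$, we have $\rho_k\le2$ and $\hat f_k\in\cS_{N'}$, where $N'=3^{-d/2}N$. Then \eqref{eq:facts} gives $\Pi_k(\cS_N^c)\le\Pi_k^\circ(\cS_{N'}^c)$. By \eqref{eq:borell}, Doob's maximal inequality and the Borel--Cantelli lemma, the latter is at most $\exp(-cN^{2\nu/d})$ for all $k$ and all large integers $N$. Also $\Delta_k(N)\le C\,\Pi_k(\cS_N^c)^{1/2}$, by the Cauchy--Schwarz inequality.

Take $N=\lfloor c_1n\rfloor$ and $\epsilon=\exp(-c_2N^{2\nu/d})$. For small $c_2$ and large $n$, every step $k\ge n$ satisfies the second condition in \eqref{eq:clean}. For small $c_1$, Proposition~\ref{prop:count} allows fewer than $n$ counted steps. Hence $A_{2n}^*\le\epsilon$ and $r_{2n}\le B\epsilon^{1/\zeta}$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

In this proof, $\cS_N$ is defined in dimension $d_0$, and $N=cn$ with $c$ fixed below. Let $\mathcal T_N$ be the set of functions $\bx\mapsto g'(\bx_{S'})$ with $|S'|=d_0$ and $g'\in\cS_N$.

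\medskip\noindent\textit{Step 1: uniform constants.} A regular $g$ has finitely many minimizers, so it depends on each of its variables. Let $\mathbf U$ be uniform on $[0,1]^{d_0}$, and let $\mathbf U^{(j)}$ be obtained by resampling its $j$th coordinate. For all small $\gamma>0$,
\begin{equation}\label{eq:active}
\PP\big(|g(\mathbf U)-g(\mathbf U^{(j)})|>2\gamma\ \big|\ g\big)\ge2\gamma\qquad\text{for all }j\le d_0.
\end{equation}
Choose a set of $\Pi^0$-probability at least $1-\delta/5$ on which one $\gamma$ and one $\kappa$ work, and on which $|X^*|$ and $\|g\|_{C^\alpha}$ are bounded. Suppose $g$ is in this set. Once $c$ is fixed, taking $C$ large ensures that $g\in\cS_N$.

\medskip\noindent\textit{Step 2: screening.} Condition on $(S,g)$. A set $S'\ne S$ of size $d_0$ omits an active variable. By \eqref{eq:active}, every measurable function of $\bx_{S'}$ differs from $f$ by more than $\gamma$ on a set of volume at least $\gamma$.

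Each $g'\in\cS_N$ is uniformly within $\gamma$ of a fixed linear space $V$ of piecewise polynomials, with $\dim V\le C_\gamma N$. Suppose $g'(\bx_{S'})$ interpolates the initial data. Then, for some $v\in V$, the initial design misses both of the sets
\[
\{\bx:v(\bx_{S'})-f(\bx)>\gamma\},\qquad\{\bx:f(\bx)-v(\bx_{S'})>\gamma\},
\]
and one of them has volume at least $\gamma/2$. As $v$ varies, each of these two families has Vapnik--Chervonenkis dimension at most $\dim V+1$.

We use the following bound from \cite{blumer}. For a family of dimension at most $D$ and $n\ge\max(D,8/\lambda)$, the probability that $n$ independent points miss some member of probability at least $\lambda$ is at most $2(2en/D)^D2^{-\lambda n/2}$. Take $\lambda=\gamma/2$. For $c$ small, $(2en/D)^D\le2^{\gamma n/8}$. A union bound over $S'$ and the two families gives a failure probability of at most $4d^{d_0}2^{-\gamma n/8}$. This is below $\delta/5$ when $n\ge C\log(2d)$. Outside the failure event, every member of $\mathcal T_N$ that interpolates the initial data has the form $g'(\bx_S)$ with $g'\in\cS_N$.

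\medskip\noindent\textit{Step 3: optimization.} The random search in Appendix~\ref{app:cert} acts coordinatewise, so its projection on $S$ is the same search in dimension $d_0$. Lemma~\ref{lem:cert} therefore holds with a constant that depends only on $g$.

Define $\Delta_k$ and $P_k$ with $\mathcal T_N$ in place of $\cS_N$. Step 1 of Appendix~\ref{app:count} uses no structure of the class or the domain. After screening, the functions in each chain depend only on $\bx_S$. Steps 2 and 3 of that proof then apply to the projected points in $[0,1]^{d_0}$. So Proposition~\ref{prop:count} also holds with a constant that does not depend on $d$.

By Markov's inequality, \eqref{eq:stop} and \eqref{eq:tele}, outside a further event of probability at most $3\delta/5$,
\[
W\le\frac{10}{\delta},\qquad\inf_k\Pi_k(\mathcal T_N)\ge\frac{\delta}{5},\qquad\sum_{k\ge n}\Delta_k\le\frac{5T^0(N)}{\delta}.
\]
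The first bound controls $B$, and hence the constant $C_1$ of Proposition~\ref{prop:count}, independently of $c$ and $d$. Put $\epsilon=400\epsilon_n/\delta^2$. The other two bounds show that at least $n/2$ of the steps $n\le k<2n$ satisfy the second condition in \eqref{eq:clean}. If we also require $c<1/(6C_1)$, then $A_{2n}^*\le\epsilon$, as in Appendix~\ref{app:main}. For $C$ large we have $\epsilon\le1/2$, and Lemma~\ref{lem:cert} gives the stated bound. \qed

\end{document}
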